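\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{open-question}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\tilde p}

\title{A Next-Bit Predictor Suffices to Learn DNFs\\ for Every Smoothed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
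Juntas, decision trees and DNF formulas can be learned from random examples when the features are independent and their biases are randomly perturbed. Much less is known for dependent features. We consider an \emph{arbitrary} distribution over $\{0,1\}^n$, generated bit after bit, and smooth it by flipping each bit, as it is generated, with a small random probability. We prove that under every such distribution, polynomial-size DNFs are learnable from random examples in polynomial time, given any predictor of the next bit whose average error is a small enough inverse polynomial. No sparsity or decay of correlations is assumed. For several strongly dependent families the predictor can itself be trained from unlabeled examples. We also show that trees of logarithmic depth can be recovered on all inputs, and that agnostic learning is as hard as sparse parity with noise.
\end{abstract}

\section{Introduction}

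Decision trees are learned routinely in practice, although in the worst case even small trees are hard to learn under cryptographic assumptions \cite{vardi}. Smoothed analysis \cite{st} offers an explanation for this gap. Suppose that the features are independent, and that the bias of each is slightly perturbed. Then an interaction between many features leaves a trace on each of its subsets, and a greedy search can follow the trace. Brutzkus, Daniely and Malach \cite{bdm} used this to prove that ID3 learns $\log n$-juntas, and other algorithms learn all decision trees and DNFs in the same setting \cite{kt,kst}. The weak point of this explanation is independence. When features are dependent, the traces of relevant features can cancel, and super-polynomially many irrelevant sets of features can be correlated with the label.

In this paper we replace independence by the ability to predict each feature from the preceding ones. This is an unsupervised task, and it is the one on which autoregressive models are trained. We start from any distribution and add a little noise, at random rates, to the process that generates it. We show that \textbf{any} sufficiently accurate next-bit predictor for the result lets us learn DNFs in polynomial time. Hence, for smoothed distributions, learning DNFs reduces to modeling the unlabeled data. The main idea is to use the predictor to estimate the effect of \emph{forcing} a few bits during generation, where ID3 would \emph{condition} on them. These effects can be searched greedily however strong the dependencies are, and they determine the target.

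\paragraph{Related Work}
Kalai and Teng \cite{kt} learn decision trees under smoothed product distributions. Kalai, Samorodnitsky and Teng \cite{kst} extend this to DNFs and to agnostic learning of trees, and Feldman \cite{feldman} gives a simpler DNF learner. The conjecture of \cite{bdm} that ID3 itself learns trees of logarithmic depth was refuted in \cite{blqt}, so a different algorithm is needed even for independent features. Both \cite{kt} and \cite{kst} ask whether smoothed learning extends beyond product distributions.

Two works are closest to ours. Chandrasekaran and Klivans \cite{ck} learn $O(\log n)$-juntas under Markov random fields with smoothed external fields, also by an unsupervised phase followed by a supervised one. Their perturbation differs from ours. We learn a much richer class of targets, and do not need the distribution to have a graphical structure. Heidari and Khardon \cite{hk} attach a Fourier basis to every Bayesian network, and learn DNFs with membership queries under tree networks in which parents have bounded influence. They also show that outside this class, even a single literal can have exponential spectral norm in their basis. Our test functions resemble theirs, with a different normalization, but we never expand the target in them, and we make no queries. Other results for dependent features assume mixing or local sampleability \cite{cgmv,fyyz}, or a decomposition into subcubes \cite{blmt}, and give quasi-polynomial time for DNFs. For the distributions studied here, the best earlier bound we know is $n^{O(\log(s/\epsilon))}$ for $s$ terms and error $\epsilon$, by enumerating short terms \cite{verbeurgt}.

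Our proofs build on several known ideas. The level-by-level search and the anti-concentration argument behind it are from \cite{kt}. Learning a DNF by matching statistics with a bounded function is the approach of \cite{feldman}, which builds on \cite{kst,ttv}. Computing interventions by inverse-probability weights is classical \cite{ht,pearl}, as is the multilinearity of a Bayesian network in its parameters \cite{darwiche}.

\subsection{Problem Setting}

\paragraph{Smoothed Distributions}
Let $\mx=\{0,1\}^n$. A \emph{next-bit model} is a sequence $p=(p_1,\dots,p_n)$ of functions $p_i:\mx\to[0,1]$, where $p_i(x)$ depends only on $x_1,\dots,x_{i-1}$. It generates $x$ by drawing $x_i\sim\mathrm{Bernoulli}(p_i(x))$ for $i=1,\dots,n$. The resulting distribution is
\[
\cd_p(x)=\prod_{i=1}^n \pi^p_i(x),\qquad \pi^p_i(x)=x_i\,p_i(x)+(1-x_i)(1-p_i(x)).
\]
Every distribution over $\mx$ has this form. We say that $p$ is \emph{$\alpha$-bounded} if its values lie in $[\alpha,1-\alpha]$.

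Fix $\alpha,c>0$ with $\alpha+c\le\frac12$. An adversary chooses a target function, an arbitrary next-bit model $q$, and numbers $\hat u_i,\hat v_i\in[\alpha+c,1-\alpha-c]$. Then $u_i$ and $v_i$ are obtained by adding to $\hat u_i$ and $\hat v_i$ independent uniform elements of $[-c,c]$, and we set
\begin{equation}\label{eq:model}
p_i(x)=u_i\,q_i(x)+v_i\,(1-q_i(x)).
\end{equation}
We call $\cd=\cd_p$ a \emph{smoothed $(\alpha,c)$-distribution} with base model $q$. The perturbation is drawn once, and all examples are then drawn independently from $\cd$. Note that $p$ is $\alpha$-bounded.

When $q_i\equiv1$ we get the smoothed product distributions of \cite{kt,bdm}. When $\hat u_i=1-\alpha-c$ and $\hat v_i=\alpha+c$ we get a noisy version of $\cd_q$: each bit is drawn according to $q$, a one is flipped with probability $1-u_i$, a zero is flipped with probability $v_i$, and generation continues from the result. This moves every conditional probability by at most $\alpha+2c$, an arbitrarily small constant. Kalai and Teng \cite[Section 6]{kt} proposed flips with two random rates per bit as a model beyond product distributions. In their proposal the flips occur after the whole example is generated, while here they occur during generation.

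\paragraph{Next-Bit Predictors}
An \emph{$\eta$-predictor} for $\cd=\cd_p$ is an $\alpha$-bounded next-bit model $\tp$ with
\[
\E_{x\sim\cd}\,|\tp_i(x)-p_i(x)|\le\eta\qquad\text{for all } i\in[n].
\]
Boundedness costs nothing, since clipping to $[\alpha,1-\alpha]$ can only reduce the error. By Pinsker's inequality, an excess log-loss of $2\eta^2$ at each position suffices. The learner may evaluate $\tp_i$ at points of its choice, at unit cost. The predictor may depend on the perturbation in any way, but is fixed before the labeled examples are drawn. The learner is not given $q$ or the perturbation, and sees the target only through random examples. For a Boolean target $f$ we write $\ml_\cd(h)=\Pr_{x\sim\cd}[h(x)\ne f(x)]$.

\paragraph{The Search Algorithm}
A \emph{restriction} is a vector $w\in\{0,1,*\}^n$. We write $\supp(w)=\{i:w_i\ne*\}$ and $|w|=|\supp(w)|$. For an $\alpha$-bounded model $p$ and a function $f:\mx\to[0,1]$, define
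\[
\psi^p_w(x)=\prod_{i\in\supp(w)}\left(\frac{\one[x_i=w_i]}{\pi^p_i(x)}-1\right),
\qquad
\Gain_p(f,w)=\E_{x\sim\cd_p}\left[f(x)\psi^p_w(x)\right].
\]
For $|w|=1$, the gain is the change in the mean of $f$ when one bit is forced to a value. For independent features, this is the same difference of means that drives the splitting rule of ID3. For longer restrictions it is the joint effect of the forced bits, after the effects of all their proper subsets are removed. Algorithm~\ref{alg:grow} extends every restriction whose estimated gain is noticeable. It is the only part of our learners that uses labels.

\begin{algorithm}
\caption{$\mathrm{Grow}(k,\beta,m)$}\label{alg:grow}
\begin{algorithmic}
\STATE \textbf{input}: a predictor $\tp$ and a source of labeled examples $(x,y)$
\STATE Let $W_0=\{(*,\dots,*)\}$, and let $T(*,\dots,*)$ be the average of $y$ over $m$ examples
\FOR{$t=1,\dots,k$}
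\STATE Draw $m$ fresh examples, and let $W_t=\emptyset$
\FOR{every $w$ obtained from a member of $W_{t-1}$ by fixing one more coordinate}
\STATE Let $\hat G(w)$ be the average of $y\,\psi^{\tp}_w(x)$ over these examples
\STATE If $|\hat G(w)|\ge\beta/2$, add $w$ to $W_t$ and set $T(w)=\hat G(w)$
\ENDFOR
\STATE If $|W_t|>16\alpha^{-2k}\beta^{-2}$, stop and report failure
\ENDFOR
\STATE Return the list $W_0\cup\dots\cup W_k$ with the values $T$
\end{algorithmic}
\end{algorithm}

\subsection{Results}

We give two positive results, for decision trees and for DNFs, and one negative result. Probabilities are over the perturbation, the examples and the coins of the learner. The polynomials below depend only on $\alpha$ and $c$. In particular, they do not depend on the base model.

\paragraph{Learning Decision Trees}
We first consider the targets in the conjecture of \cite{bdm}, trees of depth $d=O(\log n)$. We allow real values in the leaves and noisy labels.

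\begin{theorem}\label{thm:trees}
Fix $\alpha,c>0$. There are a polynomial $P$ and an algorithm with the following property. Let $f:\mx\to[0,1]$ be computed by a decision tree of depth $d$, let $\cd$ be any smoothed $(\alpha,c)$-distribution, and let $K=P(2^d,\frac1\epsilon,\frac1\delta)$. The algorithm gets a $\frac1K$-predictor for $\cd$, and $K\log(2n)$ examples with $x\sim\cd$, $y\in[0,1]$ and $\E[y|x]=f(x)$. It runs in time $\poly(n,K)$, and with probability at least $1-\delta$ returns a function $g$, computable in time $\poly(n,K)$, with
\[
|g(x)-f(x)|\le\epsilon\qquad\text{for all }x\in\mx .
\]
\end{theorem}

In particular, a Boolean tree is recovered exactly, as a function, by rounding $g$. The accuracy required of the predictor does not depend on $n$.

\paragraph{Learning DNFs}
Our main result applies to all DNFs, and therefore also to polynomial-size trees of any depth.

\begin{theorem}\label{thm:dnf}
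Fix $\alpha,c>0$. There are a polynomial $P$ and an algorithm with the following property. Let $f$ be a DNF with $s$ terms, let $\cd$ be any smoothed $(\alpha,c)$-distribution, and let $K=P(n,s,\frac1\epsilon,\frac1\delta)$. Given a $\frac1K$-predictor for $\cd$ and random examples $(x,f(x))$, the algorithm runs in time $K$, and with probability at least $1-\delta$ returns a hypothesis $h$ with $\ml_\cd(h)\le\epsilon$. Using the predictor, $h$ can be evaluated in time $K$.
\end{theorem}

A predictor alone does not make the problem easy. The uniform distribution has a trivial exact predictor, and there even $\log n$-juntas require $n^{\Omega(\log n)}$ time in the statistical query model \cite{bfjkmr}.

Whenever the predictor can be trained, we obtain learning from random examples alone.

\begin{corollary}\label{cor:families}
The conclusions of Theorems~\ref{thm:trees} and~\ref{thm:dnf} hold with no predictor given, with polynomially many additional unlabeled examples and in polynomial time, in each of the following cases.
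\begin{enumerate}
\item[(a)] The base model $q$ is known and can be evaluated in polynomial time.
\item[(b)] Each $q_i$ is an unknown function of $O(1)$ unknown earlier bits.
\item[(c)] Each $q_i$ has the form $\phi_i(\sum_{j<i}a_{ij}x_j)$, for an unknown monotone $1$-Lipschitz function $\phi_i:\reals\to[0,1]$ and unknown weights with $|a_{ij}|\le\poly(n)$.
\end{enumerate}
\end{corollary}

Case (b) contains all Bayesian networks of bounded in-degree, listed in topological order, with any depth and out-degree. Case (c) contains fully connected sigmoid belief networks, and the joint values of all the gates of a noisy threshold circuit, with polynomially bounded weights.

\paragraph{Agnostic Learning}
Under smoothed product distributions, decision trees can be learned agnostically \cite{kst}. That is, for any conditional law of the label that is fixed before the perturbation, one can come within $\epsilon$ of the error of the best tree. This part of the theory is unlikely to survive dependence, even for trees that compute parities.

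\begin{theorem}\label{thm:agnostic}
Fix $\alpha,c>0$ with $\alpha+2c<\frac12$, and fix $\nu<\frac12$. There is a family of smoothed $(\alpha,c)$-distributions, with explicit polynomial-time base models, with the following property. If parities of at most $\log n$ bits can be agnostically learned under it in polynomial time, given an exact predictor, then such parities can be learned in polynomial time under the uniform distribution with label noise of rate $\nu$.
\end{theorem}

\subsection{Open Questions}

Our results rely on the predictor, and on the noise being applied during generation. They do not settle the question of \cite{kt} in its original form, where the learner has nothing but examples and the distribution may be impossible to model efficiently.

\begin{open-question}
Are DNFs, or even $\log n$-juntas, learnable in polynomial time under every smoothed distribution with no predictor, in the model \eqref{eq:model} or in the model of \cite{kt}?
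\end{open-question}

We use two random parameters per bit because setting $u_i=v_i=b$ forces the bit to equal $b$. A single additive shift cannot express this when $q_i$ is not constant.

\begin{open-question}
Does Theorem~\ref{thm:dnf} hold for the perturbation $p_i(x)=q_i(x)+\Delta_i$, where $q$ is $(\alpha+c)$-bounded and $\Delta_i$ is uniform in $[-c,c]$?
\end{open-question}

\section{Proofs}

\subsection{General Approach}

We write $\mx_w$ for the set of $x\in\mx$ that agree with $w$ on $\supp(w)$. We write $w'\preceq w$ if $w'$ is obtained from $w$ by replacing some entries, possibly none, with $*$. The notation $\gtrsim$ hides a sufficiently large absolute constant.

Let $p$ be $\alpha$-bounded. The \emph{intervention} $p^w$ is the model in which $p_i$ is replaced by the constant $w_i$ for every $i\in\supp(w)$. The other bits are generated as before, and react to the forced ones. Let $I_p(f,w)=\E_{\cd_{p^w}}[f]$. Comparing the product formulas for $\cd_{p^w}$ and $\cd_p$, and then expanding the product, gives
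\begin{equation}\label{eq:ipw}
I_p(f,w)=\E_{x\sim\cd_p}\left[f(x)\prod_{i\in\supp(w)}\frac{\one[x_i=w_i]}{\pi^p_i(x)}\right]
=\sum_{w'\preceq w}\Gain_p(f,w').
\end{equation}
We will repeatedly use two observations. First, $|\psi^p_w|\le\alpha^{-|w|}$. Second, $\cd_{p^w}$ is supported on $\mx_w$, so if $f$ is constant on $\mx_w$ then $I_p(f,w)$ equals this constant.

A \emph{$(k,\tau)$-table} for $(f,p)$ is an explicit list of restrictions of size at most $k$, containing $(*,\dots,*)$, with a number $T(w)$ for each. We set $T(w)=0$ for unlisted $w$, and require that
\[
|T(w)-\Gain_p(f,w)|\le\tau\qquad\text{for every $w$ with }|w|\le k .
\]
We will show that Algorithm~\ref{alg:grow} finds a small table for every bounded target, and then reconstruct trees and DNFs from their tables. The first step rests on three lemmas. The first says that few restrictions have a large gain, whatever the dependencies are.

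\begin{lemma}\label{lem:few}
For every $\alpha$-bounded model $p$ and every $f:\mx\to[0,1]$,
\[
\sum_{w}\alpha^{2|w|}\,\Gain_p(f,w)^2\le1 .
\]
\end{lemma}

The second says that after smoothing, these restrictions can be reached one coordinate at a time. It is the only place where the perturbation is used.

\begin{lemma}\label{lem:stairs}
Fix $f:\mx\to[0,1]$, $k\ge1$ and $\tau,\delta\in(0,1)$, and let
\begin{equation}\label{eq:beta}
\beta=\delta^2\tau^5\left(\frac{\alpha^4c}{2048}\right)^k .
\end{equation}
Let $p$ be drawn as in \eqref{eq:model}. With probability at least $1-\delta$, every $w$ with $|w|\le k$ and $|\Gain_p(f,w)|\ge\tau$ satisfies $|\Gain_p(f,w')|\ge\beta$ for all $w'\preceq w$.
\end{lemma}

The third controls the effect of an imperfect predictor.

\begin{lemma}\label{lem:predictor}
Let $p$ be $\alpha$-bounded and let $\tp$ be an $\eta$-predictor for $\cd_p$. Then the total variation distance between $\cd_p$ and $\cd_{\tp}$ is at most $n\eta$. Moreover, for every $f:\mx\to[0,1]$ and $|w|\le k$,
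\begin{align*}
\left|\E_{\cd_p}[f\psi^{\tp}_w]-\Gain_p(f,w)\right|&\le k\,\alpha^{-k-1}\eta,\\
\left|\Gain_{\tp}(f,w)-\Gain_p(f,w)\right|&\le(k+2n)\,\alpha^{-k-1}\eta .
\end{align*}
\end{lemma}

Together they give the following theorem.

\begin{theorem}\label{thm:basic}
Fix $f:\mx\to[0,1]$, $k\ge1$ and $\tau,\delta\in(0,1)$, and define $\beta$ by \eqref{eq:beta}. Let $\cd_p$ be a smoothed $(\alpha,c)$-distribution, and let the labels satisfy $y\in[0,1]$ and $\E[y|x]=f(x)$. Suppose that $\tp$ is an $\eta$-predictor, and that
\[
\eta\le\frac{\beta\alpha^{k+1}}{8k},\qquad m\gtrsim\alpha^{-2k}\beta^{-2}\log\frac n\beta .
\]
Then with probability at least $1-2\delta$, $\mathrm{Grow}(k,\beta,m)$ returns a $(k,\tau)$-table for $(f,p)$ with at most $1+16k\alpha^{-2k}\beta^{-2}$ entries. It uses $(k+1)m$ examples and time $\poly(n,m,1/\beta)$.
\end{theorem}

For a product distribution the gains are rescaled Fourier coefficients, and summing the Fourier series would recover a tree. In general the functions $\psi_w^p$ of small order need not approximately span even a single literal, so we need other ways to use the table. These are given in Sections~\ref{sec:trees} and~\ref{sec:dnf}.

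\subsection{Proof of the basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
For $\sigma\in\{\pm1\}^{[n]\times\{0,1\}}$ define
\[
p^\sigma_i=p_i+\alpha\sigma_{i,1}(1-p_i)-\alpha\sigma_{i,0}\,p_i .
\]
Since $|p_i^\sigma-p_i|\le\alpha$, this is a next-bit model. Checking the cases $x_i=0$ and $x_i=1$, we get
\[
\frac{\pi_i^{p^\sigma}(x)}{\pi_i^p(x)}=1+\alpha\sum_{b\in\{0,1\}}\sigma_{i,b}\left(\frac{\one[x_i=b]}{\pi_i^p(x)}-1\right).
\]
Multiply these identities over $i$, multiply by $f(x)$, and take the expectation over $\cd_p$. This gives
\begin{equation}\label{eq:Psi}
\Psi_f(\sigma):=\E_{\cd_{p^\sigma}}[f]=\sum_w\alpha^{|w|}\,\Gain_p(f,w)\prod_{i\in\supp(w)}\sigma_{i,w_i}.
\end{equation}
Different restrictions give different monomials in $\sigma$, so \eqref{eq:Psi} is the Fourier expansion of $\Psi_f$ over the uniform distribution on $\{\pm1\}^{2n}$. Since $\Psi_f$ takes values in $[0,1]$, the lemma follows from Parseval's identity.
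\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stairs}]
Write $\theta_i=(u_i,v_i)$ and $\theta=(\theta_1,\dots,\theta_n)$. With $f$ and $q$ fixed and $p$ given by \eqref{eq:model}, let
\[
\Phi(\theta)=\sum_{x\in\mx}f(x)\prod_{i=1}^n\pi_i^p(x).
\]
The $i$-th factor is an affine function of $\theta_i$ alone, so $\Phi$ is affine in each block $\theta_i$. For $\theta\in[0,1]^{2n}$ it is an expectation of $f$, and so lies in $[0,1]$.

\emph{Gains are derivatives.} Substituting $\theta_i=(b,b)$ makes $p_i\equiv b$. Thus $I_p(f,w)$ is obtained from $\Phi$ by substituting $\theta_i=(w_i,w_i)$ for $i\in\supp(w)$. On functions that are affine in $\theta_i$, this substitution minus the identity is the operator
\[
L_{i,b}=(b-u_i)\frac{\partial}{\partial u_i}+(b-v_i)\frac{\partial}{\partial v_i}.
\]
Operators with different indices $i$ act on disjoint variables and commute. M\"obius inversion of \eqref{eq:ipw} therefore gives
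\begin{equation}\label{eq:derivative}
\Gain_p(f,w)=\Big(\prod_{i\in\supp(w)}L_{i,w_i}\Big)\Phi(\theta).
\end{equation}
For $S\subseteq[n]$ and $a\in\{u,v\}^S$, let $\partial_a$ be the mixed derivative in the variables that $a$ selects, one from each block $i\in S$. Let $M_S=\max_a|\partial_a\Phi(\theta)|$. Since $\Phi$ is affine in each block, $M_S$ does not depend on $(\theta_i)_{i\in S}$. The coefficients of $L_{i,b}$ lie in $[-1,1]$, so
\begin{equation}\label{eq:gainM}
|\Gain_p(f,w)|\le2^{|w|}M_{\supp(w)} .
\end{equation}

\emph{Few sets have a large derivative.} For $\zeta\in\{\pm1\}^{2n}$ we have $\theta+\alpha\zeta\in[0,1]^{2n}$. The Fourier coefficients of $\zeta\mapsto\Phi(\theta+\alpha\zeta)$ include the numbers $\alpha^{|S|}\partial_a\Phi(\theta)$. By Parseval's identity, $\sum_S\alpha^{2|S|}M_S^2\le1$. Call $S$ \emph{large} if $|S|\le k$ and $M_S\ge2^{-k}\tau$. Then for every outcome of the perturbation,
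\begin{equation}\label{eq:large}
\#\{S: S\text{ is large}\}\le(4/\alpha^2)^k\tau^{-2}.
\end{equation}

\emph{One pair of restrictions.} Fix $w'\preceq w$ with $|w|\le k$, and let $S=\supp(w)$ and $V=S\setminus\supp(w')$. Call the pair \emph{bad} if $|\Gain_p(f,w)|\ge\tau$ and $|\Gain_p(f,w')|<\beta$. Condition on $(\theta_i)_{i\notin V}$. This determines whether $S$ is large, and by \eqref{eq:gainM} the pair can be bad only if it is.

By \eqref{eq:derivative}, $G=\Gain_p(f,w')$ is affine in each remaining block $\theta_i$, $i\in V$, and $\Gain_p(f,w)=(\prod_{i\in V}L_{i,w_i})G$. The number $B=\max_{a\in\{u,v\}^V}|\partial_aG|$ is determined by the conditioning, and $|\Gain_p(f,w)|\le2^kB$. So the pair can be bad only if $B\ge2^{-k}\tau$, which we now assume.

Take $a$ that attains $B$, and condition also on the variable that $a$ does not select in each block of $V$. Now $G$ is a multilinear polynomial in $|V|$ independent variables, each uniform on an interval of length $2c$. The coefficient of their product is $\pm B$. For one such variable $t$ and reals $A_0,A_1$,
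\[
\E\,|A_0+A_1t|^{-1/2}\le\frac1{2c}\int_{-c}^{c}|A_1r|^{-1/2}\,dr=\frac2{\sqrt c}\,|A_1|^{-1/2}.
\]
Applying this to the variables one after another gives
\[
\E\,|G|^{-1/2}\le(2/\sqrt c)^{|V|}B^{-1/2}\le(8/c)^{k/2}\tau^{-1/2}.
\]
By Markov's inequality, $|G|<\beta$ with conditional probability at most $(8/c)^{k/2}\sqrt{\beta/\tau}$. Removing the conditioning,
\[
\Pr[(w,w')\text{ is bad}]\le\Pr[S\text{ is large}]\cdot(8/c)^{k/2}\sqrt{\beta/\tau}.
\]

\emph{All pairs.} Each $S$ with $|S|\le k$ accounts for at most $4^k$ pairs. Summing over $S$ and using \eqref{eq:large}, the probability that some pair is bad is at most
\[
4^k\,(4/\alpha^2)^k\,\tau^{-2}\,(8/c)^{k/2}\sqrt{\beta/\tau}=\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predictor}]
Generate $x\sim\cd_p$ and $\tilde x\sim\cd_{\tp}$ together, comparing $p_i(x)$ and $\tp_i(\tilde x)$ with the same uniform number in $[0,1]$ at step $i$. The probability that they first differ at step $i$ is at most $\E_{\cd_p}|p_i-\tp_i|\le\eta$. This proves the bound on the total variation distance.

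Every factor of $\psi_w^p$ and of $\psi_w^{\tp}$ is at most $1/\alpha$ in absolute value, and the two factors of index $i$ differ by at most $|p_i(x)-\tp_i(x)|/\alpha^2$. Replacing the factors one at a time,
\[
|\psi_w^{\tp}(x)-\psi_w^p(x)|\le\alpha^{-k-1}\sum_{i\in\supp(w)}|p_i(x)-\tp_i(x)| .
\]
Taking expectations gives the first inequality. Changing the distribution from $\cd_p$ to $\cd_{\tp}$ changes the expectation of $f\psi_w^{\tp}$ by at most $2\alpha^{-k}n\eta$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Fix a perturbation for which the conclusion of Lemma~\ref{lem:stairs} holds. This event does not involve the predictor. Let $N=16\alpha^{-2k}\beta^{-2}$. Each round examines at most $2nN$ restrictions, and they are determined before its examples are drawn. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every average computed by the algorithm is within $\beta/8$ of its expectation. Here we used that $k$, $\alpha^{-2k}$ and $1/\delta$ are all at most $1/\beta$. By Lemma~\ref{lem:predictor}, each average is then within $\beta/4$ of the corresponding $\Gain_p(f,w)$.

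On this event, every $w\in W_t$ with $t\ge1$ has $|\Gain_p(f,w)|\ge\beta/4$. By Lemma~\ref{lem:few} there are at most $N$ such restrictions, so the algorithm does not report failure. Listed values are accurate to within $\beta/4\le\tau$. Finally, let $|w|\le k$ and $|\Gain_p(f,w)|\ge\tau$. Every $w'\preceq w$ has gain at least $\beta$ in absolute value, and is therefore kept if it is examined. By induction on $|w'|$ all of them are listed, including $w$. So every unlisted restriction of size at most $k$ has gain less than $\tau$ in absolute value.
\end{proof}

\subsection{Decision Trees}\label{sec:trees}

If we knew the path of $x$ in the tree, we could force the bits on it and read $f(x)$ from the table, using \eqref{eq:ipw}. We do not know how to find this path efficiently. Instead, we look for a signed combination of interventions that behaves like a path, in that forcing more bits of $x$ does not change the result. This is a linear program, and all of its solutions give nearly the same value.

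\begin{lemma}\label{lem:trees}
Let $p$ be $\alpha$-bounded, let $f:\mx\to[0,1]$ be computed by a tree of depth $d$, and let $T$ be a $(2d,\tau)$-table for $(f,p)$ with $N$ entries. Given $T$ and any $x\in\mx$, one can compute in time $\poly(n,N,2^d)$ a number $z$ with $|z-f(x)|\le2\cdot12^d\tau$.
\end{lemma}

Theorem~\ref{thm:trees} follows by applying Theorem~\ref{thm:basic} with $k=2d$, with $\tau=\epsilon/(2\cdot12^d)$, and with $\delta/2$ in place of $\delta$. Indeed, $1/\beta$ is then polynomial in $2^d$, $1/\epsilon$ and $1/\delta$.

\begin{proof}
For $S\subseteq[n]$, let $x|_S$ be the restriction with support $S$ that agrees with $x$. Define
\[
F(B)=\sum_{S\subseteq B}T(x|_S),\qquad \xi=4^d\tau .
\]
By \eqref{eq:ipw}, $|F(B)-I_p(f,x|_B)|\le\xi$ whenever $|B|\le2d$. Let $\cb$ be the family of sets of size at most $d$ that are contained in the support of some listed restriction. It contains $\emptyset$, is closed under taking subsets, and has at most $4^dN$ members. Consider the following linear program in $\lambda\in\reals^{\cb}$ and $z\in\reals$:
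\begin{equation}\label{eq:lp}
\sum_{A\in\cb}\lambda_A=1,\qquad
\sum_{A\in\cb}|\lambda_A|\le3^d,\qquad
\Big|\sum_{A\in\cb}\lambda_AF(A\cup B)-z\Big|\le\xi\quad\text{for all }B\in\cb .
\end{equation}
We find a solution by a deterministic algorithm and return its value $z$.

\emph{The program has a solution with $z=f(x)$.} Let $J$ be the set of variables on the path of $x$, so that $|J|\le d$. The function $f$ equals $f(x)$ on every input that agrees with $x$ on $J$. Hence
\begin{equation}\label{eq:leaf}
|F(J\cup B)-f(x)|\le\xi\qquad\text{for all }B\in\cb .
\end{equation}
The set $J$ need not belong to $\cb$, so we represent it by the vector
\[
\lambda^*_A=\sum_{C\in\cb:\;A\subseteq C\subseteq J}(-1)^{|C\setminus A|}.
\]
There are at most $3^d$ pairs $A\subseteq C\subseteq J$, so $\sum_A|\lambda_A^*|\le3^d$. For every $R\subseteq[n]$, since $\cb$ is closed under taking subsets,
\begin{equation}\label{eq:mobius}
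\sum_{A\in\cb}\lambda_A^*\one[R\subseteq A]
=\sum_{C\in\cb:\;C\subseteq J}\ \sum_{A:\;R\subseteq A\subseteq C}(-1)^{|C\setminus A|}
=\one[R\in\cb\text{ and }R\subseteq J].
\end{equation}
Taking $R=\emptyset$ gives $\sum_A\lambda_A^*=1$. Next, let $B\in\cb$ and suppose that $T(x|_S)\ne0$. If $S\setminus B\subseteq J$, then $S\setminus B$ has size at most $d$ and lies in a listed support, so it belongs to $\cb$. Using \eqref{eq:mobius} with $R=S\setminus B$,
\[
\sum_A\lambda_A^*F(A\cup B)
=\sum_ST(x|_S)\sum_A\lambda_A^*\one[S\setminus B\subseteq A]
=\sum_ST(x|_S)\one[S\setminus B\subseteq J]
=F(J\cup B).
\]
By \eqref{eq:leaf}, the pair $(\lambda^*,f(x))$ satisfies \eqref{eq:lp}.

\emph{Every solution is accurate.} Let $(\lambda,z)$ satisfy \eqref{eq:lp}, and let
\[
Q=\sum_{A,B\in\cb}\lambda_A\lambda_B^*F(A\cup B).
\]
Summing over $A$ first gives $|Q-z|\le3^d\xi$. Summing over $B$ first gives $|Q-f(x)|\le3^d\xi$. Therefore $|z-f(x)|\le2\cdot3^d\xi=2\cdot12^d\tau$.
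\end{proof}

\subsection{DNFs}\label{sec:dnf}

An input that falsifies a DNF may have no short certificate, so the argument above does not apply. However, any bounded function with the same gains as a DNF is close to it.

\begin{lemma}\label{lem:dnf}
Let $p$ be $\alpha$-bounded, let $f$ be a DNF with $s$ terms, and let $g:\mx\to[0,1]$. If $|\Gain_p(f,w)-\Gain_p(g,w)|\le\gamma$ for all $|w|\le k$, then
\[
\E_{\cd_p}|f-g|\le2s\left(2^k\gamma+(1-\alpha)^k\right)+\gamma .
\]
\end{lemma}

\begin{proof}
All expectations are over $\cd_p$. Every satisfiable term of $f$ is the indicator of a set $\mx_w$, and $I_p(f,w)=1$ for this $w$. Suppose that $|w|\le k$. The weight in \eqref{eq:ipw} is at least $1$ on $\mx_w$, and $1-g\ge0$, so
\[
\E\big[(1-g)\one_{\mx_w}\big]\le I_p(1-g,w)=I_p(f,w)-I_p(g,w)\le2^k\gamma .
\]
Suppose instead that $|w|>k$. The same weight has mean $1$ and is at least $(1-\alpha)^{-|w|}$ on $\mx_w$, so $\E[(1-g)\one_{\mx_w}]\le\cd_p(\mx_w)\le(1-\alpha)^k$. Summing over the terms,
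\[
\E[f(1-g)]\le s\left(2^k\gamma+(1-\alpha)^k\right).
\]
Since $f$ is Boolean and $g\in[0,1]$, we have $|f-g|=2f(1-g)+(g-f)$. The hypothesis for the empty restriction gives $\E[g-f]\le\gamma$, and the lemma follows.
\end{proof}

We construct such a $g$ by repeatedly correcting a gain on which it disagrees with the table. This requires a table for the current $g$. Lemma~\ref{lem:stairs} cannot provide one, because $g$ depends on the perturbation. Instead, we use the predictor to generate synthetic inputs, and apply the following algorithm in the space of the parameters $\sigma$.

\begin{fact}[\cite{gl,km}; see {\cite[Section 3.5]{odonnell}}]\label{fact:gl}
Let $\Psi:\{\pm1\}^r\to[-1,1]$. Suppose that each query $\sigma$ is answered by an independent random number in $[-1,1]$ with mean $\Psi(\sigma)$. In time $\poly(r,1/\rho,\log(1/\delta))$ one can output a list that, with probability at least $1-\delta$, contains every monomial whose Fourier coefficient is at least $\rho$ in absolute value.
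\end{fact}

The algorithm is usually stated for exact answers. It uses them only to estimate averages of products of the form $\pm\Psi(\sigma)\Psi(\sigma')$, so independent unbiased answers in $[-1,1]$ serve equally well.

\begin{lemma}\label{lem:known}
Let $\tp$ be $\alpha$-bounded and let $g:\mx\to[0,1]$. Given the ability to evaluate $\tp$ and $g$, one can compute a $(k,\tau)$-table for $(g,\tp)$, with probability at least $1-\delta$, in time $\poly(n,\alpha^{-k},1/\tau,\log(1/\delta))$.
\end{lemma}

\begin{proof}
Consider the function $\Psi_g$ of \eqref{eq:Psi}, defined with the model $\tp$. To answer a query $\sigma$, generate $x$ from the model $\tp^{\,\sigma}$ and return $g(x)$. By \eqref{eq:Psi}, Fact~\ref{fact:gl} with $\rho=\alpha^k\tau$ finds the monomial of every $w$ with $|w|\le k$ and $|\Gain_{\tp}(g,w)|\ge\tau$. List the empty restriction and all restrictions of size at most $k$ whose monomials were found. Estimate each of their gains to within $\tau$ by averaging $g\psi_w^{\tp}$ over samples generated from $\tp$.
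\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
Let
\[
k=\left\lceil\frac1\alpha\ln\frac{16s}\epsilon\right\rceil,\qquad
\tau=\frac\epsilon{168\,s\,2^k},\qquad
R=\left\lceil\alpha^{-2k}\tau^{-2}\right\rceil .
\]
Run Algorithm~\ref{alg:grow} with the parameters of Theorem~\ref{thm:basic}, with $\delta/4$ in place of $\delta$. We require $\eta$ to satisfy the condition of that theorem, as well as $(k+2n)\alpha^{-k-1}\eta\le\tau$. The latter implies $n\eta\le\epsilon/2$. For fixed $\alpha$ and $c$, the numbers $\alpha^{-k}$, $1/\tau$, $1/\beta$, $R$ and the required $1/\eta$ are polynomial in $n,s,1/\epsilon,1/\delta$. By Theorem~\ref{thm:basic} and Lemma~\ref{lem:predictor}, with probability at least $1-\delta/2$ we obtain $T$ with
\begin{equation}\label{eq:T}
|T(w)-\Gain_{\tp}(f,w)|\le2\tau\qquad\text{for all }|w|\le k .
\end{equation}

Start with $g_0\equiv0$. In round $t=0,1,\dots,R$, use Lemma~\ref{lem:known} to compute a $(k,\tau)$-table $T_t$ for $(g_t,\tp)$, with failure probability $\delta/(2R+2)$. Scan both lists for a restriction $w$ with $|T(w)-T_t(w)|>4\tau$. If there is none, stop and return $h=\one[g_t\ge\frac12]$. Otherwise, let $e\in\{\pm1\}$ be the sign of $T(w)-T_t(w)$, and set
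\[
g_{t+1}=\mathrm{clip}_{[0,1]}\left(g_t+e\,\tau\alpha^{2k}\,\psi_w^{\tp}\right).
\]
The function $g_t$ is evaluated by replaying the $t$ updates, with at most $tk$ calls to the predictor. So the whole procedure runs in polynomial time. With probability at least $1-\delta$, \eqref{eq:T} holds and all the tables $T_t$ are correct. Assume this from now on.

If an update is made in round $t$, then
\[
e\,\E_{\cd_{\tp}}\big[(f-g_t)\psi_w^{\tp}\big]>4\tau-2\tau-\tau=\tau .
\]
Clipping does not increase the distance to $f$ at any point, and $|\psi_w^{\tp}|\le\alpha^{-k}$. Therefore
\[
\E_{\cd_{\tp}}(f-g_{t+1})^2<\E_{\cd_{\tp}}(f-g_t)^2-2\tau^2\alpha^{2k}+\tau^2\alpha^{2k}.
\]
The squared error starts at most $1$ and drops by more than $\tau^2\alpha^{2k}$ in each update, so the procedure stops in some round $t\le R$.

In that round, $|\Gain_{\tp}(f,w)-\Gain_{\tp}(g_t,w)|\le7\tau$ for all $|w|\le k$. Lemma~\ref{lem:dnf}, applied to the model $\tp$, gives
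\[
\E_{\cd_{\tp}}|f-g_t|\le21\,s\,2^k\tau+2s(1-\alpha)^k\le\frac\epsilon8+\frac\epsilon8 .
\]
Whenever $h(x)\ne f(x)$ we have $|f(x)-g_t(x)|\ge\frac12$, so the error of $h$ under $\cd_{\tp}$ is at most $\epsilon/2$. By Lemma~\ref{lem:predictor}, $\ml_\cd(h)\le\epsilon/2+n\eta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
It suffices to find, for each $i$, a function $\tp_i$ of the first $i-1$ bits with $\E_\cd(\tp_i-p_i)^2\le\eta^2$, with failure probability $\delta/(2n)$ and in time $\poly(n,1/\eta,1/\delta)$. We then clip it to $[\alpha,1-\alpha]$ and apply the theorems with confidence parameter $\delta/2$. Since $\E[x_i|x_1,\dots,x_{i-1}]=p_i(x)$, this is a regression problem on unlabeled examples.

In cases (a) and (b) we can enumerate $\poly(n,1/\eta)$ functions with values in $[0,1]$, one of which is uniformly within $\eta/2$ of $p_i$. In (a) we take $(u_i,v_i)$ from a grid. In (b) we take all sets of $O(1)$ earlier bits, and all functions of them with values in a grid. The squared loss of a candidate $r$ in predicting $x_i$ is $\E(r-p_i)^2$ plus a term that does not depend on $r$. Estimate all these losses to within $\eta^2/4$ and choose the smallest. The chosen candidate has $\E(r-p_i)^2\le\eta^2/4+\eta^2/2$.

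In case (c), $p_i=v_i+(u_i-v_i)\phi_i(\sum_{j<i}a_{ij}x_j)$ is again a monotone $1$-Lipschitz function of a linear form. After negating the weights if necessary, it is non-decreasing. Kakade, Kalai, Kanade and Shamir \cite{kkks} prove the following. If $\|x\|\le1$, $y\in[0,1]$ and $\E[y|x]=\phi(\langle a,x\rangle)$, where $\|a\|\le W$ and $\phi$ is an unknown non-decreasing $1$-Lipschitz function into $[0,1]$, then $\E[y|x]$ can be learned to mean squared error $\eta^2$, with probability $1-\delta$, in time $\poly(n,W,1/\eta,1/\delta)$ under any distribution. We apply this to the vector $(x_1,\dots,x_{i-1})/\sqrt n$ and the label $x_i$.
\end{proof}

\subsection{Agnostic Learning}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
We reduce a noisy parity problem on $n$ bits to agnostic learning on $n(n+1)$ bits. The bits form $n$ consecutive blocks. Block $j$ begins with $n$ bits on which the base model is the constant $\frac12$. Let $H_j(x)$ be their parity. The block ends with a bit $o_j$ on which the base model is $H_j(x)$. For every bit we take $\hat u=1-\alpha-c$ and $\hat v=\alpha+c$. The reduction draws the perturbation itself, so it has an exact predictor for the smoothed distribution $\cd$.

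The blocks are independent under $\cd$. Each $H_j$ is a parity of $n$ independent bits with means in $[\alpha,1-\alpha]$. Hence $H=(H_1,\dots,H_n)$ is within total variation distance $\kappa=n(1-2\alpha)^n$ of uniform. For any $z\in\{0,1\}^n$ we can efficiently sample $x\sim\cd$ conditioned on $H(x)=z$, by rejection sampling in each block separately.

Suppose we are given examples $(z,y)$, where $z$ is uniform and $y$ is $\bigoplus_{j\in J}z_j$ flipped with probability $\nu$, for an unknown $J$ with $|J|\le\log n$. Replace each $z$ by a sample $x$ as above. The resulting example is within distance $\kappa$ of the following law: $x\sim\cd$, and $y$ is $\bigoplus_{j\in J}H_j(x)$ flipped with probability $\nu$. Since $\kappa$ is exponentially small, this changes the success probability of a polynomial-time learner negligibly. The conditional law of $y$ given $x$ does not depend on the perturbation.

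We have $\Pr[o_j\ne H_j]\le\alpha+2c$. By independence of the blocks,
\[
\E\left[(-1)^{y+\sum_{j\in J}o_j}\right]\ge\gamma:=(1-2\nu)(1-2\alpha-4c)^{\log n}=n^{-O(1)} .
\]
So some parity of at most $\log n$ bits of $x$ has error at most $\frac12-\frac\gamma2$. An agnostic learner with $\epsilon=\gamma/4$ therefore returns an efficiently computable $h$ with $\E[(-1)^{h(x)+y}]\ge\gamma/2$. Removing the label noise can only increase this correlation. Thus the function
\[
\Psi(z)=\E\left[(-1)^{h(x)}\,\middle|\,H(x)=z\right]
\]
has Fourier coefficient at least $\gamma/2-2\kappa\ge\gamma/4$ on $J$, for large $n$. We can produce unbiased estimates of $\Psi$ at any point, so Fact~\ref{fact:gl} gives a list of polynomial size that contains $J$. On the original examples, the parity on $J$ has error $\nu$ and every other parity has error $\frac12$. Testing the list on fresh examples identifies $J$.
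\end{proof}

\begin{thebibliography}{99}

\bibitem{blmt} G.~Blanc, J.~Lange, A.~Malik and L.-Y.~Tan. Lifting uniform learners via distributional decomposition. In \emph{STOC}, 2023.

\bibitem{blqt} G.~Blanc, J.~Lange, M.~Qiao and L.-Y.~Tan. Decision tree heuristics can fail, even in the smoothed setting. In \emph{RANDOM}, 2021. arXiv:2107.00819.

\bibitem{bfjkmr} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{bdm} A.~Brutzkus, A.~Daniely and E.~Malach. ID3 learns juntas for smoothed product distributions. In \emph{COLT}, 2020. arXiv:1906.08654.

\bibitem{cgmv} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem{ck} G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

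\bibitem{darwiche} A.~Darwiche. A differential approach to inference in Bayesian networks. \emph{Journal of the ACM}, 50(3), 2003.

\bibitem{feldman} V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012.

\bibitem{fyyz} W.~Feng, X.~Yang, Y.~Yu and Y.~Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

\bibitem{gl} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem{hk} M.~Heidari and R.~Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

\bibitem{ht} D.~Horvitz and D.~Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47(260), 1952.

\bibitem{kkks} S.~Kakade, A.~T.~Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NIPS}, 2011.

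\bibitem{kst} A.~T.~Kalai, A.~Samorodnitsky and S.-H.~Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem{kt} A.~T.~Kalai and S.-H.~Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

\bibitem{km} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22(6), 1993.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem{st} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem{ttv} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

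\bibitem{vardi} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\bibitem{verbeurgt} K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In \emph{COLT}, 1990.

\end{thebibliography}

\end{document}
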